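# Unstable zeros and static gains determine the least burst size of unsynchronized event-triggered sensors on a linear plant

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $N$ sensor nodes that each measure one scalar output of a stabilizable linear plant, whose state and unknown input are bounded. The nodes report to a remote observer, share no clock and receive no messages. The objective is to deliver each output with accuracy $\delta$ while as few nodes as possible transmit together. We show that, for small $\delta$, the least possible burst size is an integer $b^\star$ determined by the unstable zeros and the static gains of the plant. Arbitrarily small measurement noise can force $b^\star$ nodes to transmit at the same instant, whatever deterministic causal rules they use. Conversely, we design rules based on linear filters that, after a transient and under small enough noise, generate at most $b^\star$ transmissions in any window of a fixed length. For a position sensor and a velocity sensor with bounded motion and zero-order holds, collisions can be excluded altogether. The best network-wide dwell time is then of order $\delta$, and the largest tolerable noise is of order $\delta^2$.

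## 1. Introduction

Event-triggered transmissions lower the average load of a network, but a shared channel must also absorb the peak load. When sensors decide independently, several may transmit together, and their packets then queue or collide. In this work, we ask how far such bursts can be prevented by the triggering rules alone.

Decentralized designs usually guarantee a positive time between two transmissions of the *same* node, see, e.g., [1–5]. Our starting point is the estimation scheme of Petri, Postoyan, Astolfi, Nešić and Heemels [1]. Under a bound on the output derivatives, their Theorem 4 bounds the number of transmissions of $N$ nodes on $[t,t']$ by

$$\frac{t'-t}{\tau}+N, \tag{1}$$

for some $\tau>0$. They regard simultaneous or arbitrarily close transmissions of different nodes as an unavoidable consequence of decentralization [1, Section 6.1].

The usual remedies need additional resources: a coordinator [6], nodes that hear one another [7, 8], or a common time reference, which may be an ambient periodic signal [9]. Protocol sequences [10] need none of these, but they tolerate collisions rather than exclude them.

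In this paper, we determine the least number that can replace $N$ in (1) after a transient and robustly to small noise. We do so for stabilizable linear plants with bounded state, bounded unknown input and one scalar output per node. The contributions are the following.

- First, we define an integer $b^\star$ from the transfer matrix. For small $\delta$ and any positive noise level, no deterministic causal rules of accuracy $\delta$ can exclude $b^\star$ simultaneous transmissions. The nodes may have unlimited memory and exact local timers.
- Second, we attain $b^\star$ with finite-dimensional rules, provided the noise is small enough. The practical stability guarantee of [1] is kept, as is any prescribed fraction of its individual inter-event time.
- Third, for a position–velocity pair, which is the sensor configuration of the case study in [1], we find the optimal orders of both the network-wide dwell time and the noise tolerance under zero-order holds.

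The answer is sensitive to phase. Two single-input plants with identical Bode magnitude plots can have $b^\star=1$ and $b^\star=N$.

The closest work is [1]. We are not aware of an earlier characterization of the burst size over all causal rules. Several ingredients come from elsewhere. The lower bound adapts the shifting argument used for clock synchronization [11]. The construction uses level crossings with hysteresis [12], and the idea behind Erdős's sum-free sets [13] that residues can be chosen to violate a linear equation. Our notion of redundancy is a variant of strong detectability [14]. Testing event separation against arbitrarily small noise follows [15].

Sections 2 and 3 give the notation and the problem, and Section 4 presents the triggering rules. The two general theorems are stated and proved in Section 5. Section 6 treats the position–velocity pair and Section 7 concludes. Two technical lemmas are proved in the Appendix.

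## 2. Preliminaries

For $a\in\mathbb R$, $\langle a\rangle$ is the distance from $a$ to $\mathbb Z$. A rational function, possibly with complex coefficients, is *stable* if its poles have negative real parts. If $H$ is stable and proper, $Hy$ is its response to the signal $y$ from rest, and $\|H\|$ is its induced $\mathcal L_\infty$ gain. This gain is finite and submultiplicative. We write $\mathbb C_+:=\{\lambda:\operatorname{Re}\lambda>0\}$. Time intervals are closed unless indicated otherwise.

## 3. Problem statement

### 3.1. Setting

Consider the plant

$$\dot x=Ax+Bw,\qquad y_i=C_ix\in\mathbb R,\quad i\in\{1,\dots,N\}, \tag{2}$$

where $w(t)\in\mathbb R^{n_w}$ is unknown to the nodes. We fix $R>0$ and call *motion* any solution on $[0,\infty)$ with $|x|\le R$ and $|w|\le R$. Let $\mathcal E>0$ bound all $|\dot y_i|$ along motions.

**Assumption 1.** There is $F$ such that $A_F:=A+BF$ is Hurwitz, and the rows $G_i(s):=C_i(sI-A_F)^{-1}B$ are not all zero. □

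With $\omega:=w-Fx$, the plant reads

$$\dot x=A_Fx+B\omega. \tag{3}$$

Node $i$ is switched on at a time $s_i\ge0$ that it does not know. It measures $\tilde y_i=y_i+m_i$, where the noise $m_i$ is continuous. A *$\mu$-experiment* consists of a motion, switch-on times, and noises with $|m_i|\le\mu$.

A *scheme* assigns to each node a deterministic causal map. This map takes the signal $\tau\mapsto\tilde y_i(s_i+\tau)$ and returns a locally finite set of transmission times, in local time $\tau$, with arbitrary packet contents. The scheme also includes holding functions, which generate $\bar y_i(t)$ from the packets of node $i$ received up to time $t$ and their timing. The zero-order hold is one example.

### 3.2. Assumption on the observer

As in [1], the observer is designed without the network and then fed with $\bar y_i$ in place of $y_i$. It is assumed to have a Lyapunov function $V$ for the estimation error such that, along solutions,

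$$\dot V\le-\alpha(V)+\sum_{i=1}^N\gamma_i(|\bar y_i-y_i|)+\gamma_v(|v|). \tag{4}$$

Here $v$ is the part of the input unknown to the observer, and $\alpha,\gamma_i,\gamma_v\in\mathcal K_\infty$, see [1, Assumption 2]. Practical stability thus follows from a bound on each $|\bar y_i-y_i|$. This is the only role of the observer below.

### 3.3. Problem formulation

A scheme is *$(\delta,\mu,T)$-accurate* if, in every $\mu$-experiment,

$$|\bar y_i(t)-\tilde y_i(t)|\le\delta\qquad\text{for all } i \text{ and all } t\ge s_i+T.$$

The rules of [1] are of this kind. In the notation used there, $\dot\eta_i\le-(1-\sigma_ic_i)\alpha_i(\eta_i)+c_i\varepsilon_i$ on flows, and jumps do not increase $\eta_i$. After a transient, this gives the accuracy $\gamma_i^{-1}\big(2\varepsilon_i/(1-\sigma_ic_i)\big)$.

We seek the least $b$ for which an accurate scheme satisfies the next property, for some $\mu,\Delta,T>0$.

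> **(B)** In every $\mu$-experiment, each interval of length $\Delta$ contained in $[\max_i s_i+T,\infty)$ contains at most $b$ transmissions.

After the transient, (B) replaces (1) by $b(t'-t)/\Delta+b$. For $b=1$, it gives a dwell time for the whole network.

## 4. Design of the triggering rules

Fix $0<q\le g/2$ and offsets $\beta_i\in\mathbb R$. Node $i$ stores a level $\ell_i\in\beta_i+g\mathbb Z$. It also runs a stable linear filter with state $\eta_i$, which is driven by $\tilde y_i$ and started from zero. A time is *permitted* for the node when $(\eta_i,\tilde y_i)$ lies in a closed set $\mathcal P_i$, to be designed.

At switch-on, $\ell_i$ is a level nearest to $\tilde y_i$, and an initial packet sets $\bar y_i=\ell_i$. Afterwards, the node transmits as soon as

$$|\tilde y_i-\ell_i|\ge g+q\qquad\text{or}\qquad\Big(|\tilde y_i-\ell_i|\ge g\ \text{ and }\ (\eta_i,\tilde y_i)\in\mathcal P_i\Big). \tag{5}$$

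At a transmission, $\bar y_i^+=\tilde y_i$ and $\ell_i^+=\ell_i+g\operatorname{sign}(\tilde y_i-\ell_i)$. Both variables are constant between transmissions. From now on, the initial packet is not counted as a transmission.

**Proposition 1.** For any continuous $\tilde y_i$, any filter and any closed set $\mathcal P_i$, the following hold.

(i) $|\bar y_i-\tilde y_i|\le g+2q$ at all times.

(ii) At a transmission, $|\tilde y_i-\ell_i^+|\le q$. Consecutive transmitted values differ by at least $g-q$.

(iii) If a transmission time $t$ is not permitted, then it ends an interval $[t',t]$ that contains no permitted time. On this interval, $|\tilde y_i-\ell_i|$ goes from $g$ to $g+q$ and stays in $[g,g+q]$. □

**Proof.** By continuity, $|\tilde y_i-\ell_i|\in[g,g+q]$ when (5) is first met, which gives (ii). Hence $|\bar y_i-\ell_i|\le q$ and $|\tilde y_i-\ell_i|\le g+q$ at all times, which gives (i). For (iii), note that $|\tilde y_i-\ell_i|\le g/2$ just after the previous packet. Take for $t'$ the last time before $t$ at which $|\tilde y_i-\ell_i|=g$. A permitted time in $[t',t)$ would have triggered a transmission. ■

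When $g+2q\le\delta$, item (i) and (4) give

$$\dot V\le-\alpha(V)+\sum_i\gamma_i(\delta+\mu)+\gamma_v(|v|).$$

Global practical stability therefore holds whatever the filters are, and even if the solution is not a motion.

## 5. Burst guarantees

### 5.1. The optimal burst size

Let $S\subseteq\{1,\dots,N\}$. Node $i\in S$ is *redundant in $S$* if both of the following hold.

(a) For every $\lambda$ with $\operatorname{Re}\lambda=0$, the row $G_i(\lambda)$ is in the span of the rows $G_j(\lambda)$, $j\in S\setminus\{i\}$.

(b) $G_i=\sum_{j\in S\setminus\{i\}}K_jG_j$ for some rational functions $K_j$, not necessarily proper, with no pole in $\mathbb C_+$.

Let $S_{\rm red}$ be the set of nodes that are redundant in $S$. We call $S$ *free* if the rows $G_i(0)$, $i\in S_{\rm red}$, are linearly independent, which includes the case $S_{\rm red}=\emptyset$. Define

$$b^\star:=\max\{|S|:S\text{ is free}\}.$$

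Changing $F$ multiplies all $G_i$ on the right by the same stable matrix with a stable inverse, so $b^\star$ does not depend on $F$.

**Theorem 1.** Under Assumption 1, there is $\delta_0>0$, depending only on the plant and $R$, with the following property. For any $\delta\in(0,\delta_0)$, $\mu>0$, $T\ge0$ and any $(\delta,\mu,T)$-accurate scheme, there is a $\mu$-experiment in which $b^\star$ nodes transmit at the same instant, later than $\max_is_i+T$. □

**Theorem 2.** Under Assumption 1, for any $\delta>0$ and $\chi\in(0,1)$, there are $\mu,\Delta,T>0$ and rules (5) with $g+2q\le\delta$ such that the following hold.

(i) In every $\mu$-experiment, two transmissions of the same node are at least $(1-\chi)\delta/\mathcal E$ apart.

(ii) Property (B) holds with $b=b^\star$. □

For comparison, the individual inter-event time in [1, Theorem 4] is $\delta/\mathcal E$ for an absolute threshold $\delta$.

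**Remark 1.** Theorem 2 also covers nonlinear plants $\dot x=Ax+B\varphi(x,u,v)$ with linear outputs, along solutions with $|x|,|\varphi|\le R$. The nodes need not know $\varphi$. Theorem 1 carries over when the inputs can generate every motion, for instance when $\varphi=\varphi_0(x)+v$ with $v$ unconstrained. □

### 5.2. Special cases

*One input.* Let $n_w=1$ and $G_i(0)\ne0$ for all $i$. Then $b^\star=1$ if and only if all $G_i$ have the same zeros in the closed right half-plane, with equal multiplicities in $\mathbb C_+$. Indeed, under this condition $S_{\rm red}=S$ whenever $|S|\ge2$, and two scalars are linearly dependent. If the condition fails, some pair has at most one redundant node and is thus free.

For example, $G_1=1/(s+1)$ and $G_2=(s-1)/(s+1)^2$ give $b^\star=2$, although node 1 can reconstruct $y_2$.

*Mirrored zeros.* Let

$$G_i^\pm(s)=\frac{\prod_{j\ne i}(s\pm j)}{(2s+1)^N},\qquad i,j\in\{1,\dots,N\}.$$

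The family $G^+$ has $b^\star=1$. In the family $G^-$, every row except the $i$-th vanishes at $s=i$. No node is then redundant, and $b^\star=N$. The two families have the same magnitude at every frequency.

*Many sensors.* Suppose that any $n_w+1$ rows have rank $n_w$ throughout the closed right half-plane. By the Smith form, any such rows have a left inverse with no pole there. Hence $S_{\rm red}=S$ whenever $|S|\ge n_w+2$, and $b^\star\le n_w+1$ regardless of $N$.

### 5.3. Proofs

#### 5.3.1. Proof of Theorem 1

We drive the redundant nodes by slow ramps, and each other node by a signal that only it can see. The timings can then be adjusted separately.

Let $S$ be free with $|S|=b^\star$, and write $S_0:=S_{\rm red}$ and $S_1:=S\setminus S_0$. For each $i\in S$, select a bounded solution $(\xi_i,\omega_i)$ of (3) on $(-\infty,0]$, with $C_i\xi_i(0)=1$, as follows.

- For $i\in S_0$, the solution is constant and $C_j\xi_i=0$ for $j\in S_0\setminus\{i\}$. It exists because the rows $G_j(0)$, $j\in S_0$, are independent.
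- For $i\in S_1$, we require $C_j\xi_i\equiv0$ for $j\in S\setminus\{i\}$. Such a solution exists by Lemma 1.

Multiply all these solutions by $\delta_0>0$. We take $\delta_0$ so small that any input bounded by $\sum_i\sup|\omega_i|$, applied to (3) from rest, generates a motion. The experiments below start from rest at a finite negative time and are described up to time $0$. They are continued with $\omega=0$ and constant noises, and then translated to $[0,\infty)$.

We use two observations.

First, let $\phi$ be Lipschitz and zero in the far past. The response $x$ to the input $\phi\omega_i$ satisfies $\frac{d}{dt}(x-\phi\xi_i)=A_F(x-\phi\xi_i)-\dot\phi\xi_i$. Therefore

$$x=\phi\xi_i+O(\sup|\dot\phi|). \tag{6}$$

Second, consider two signals that a node can measure in $\mu$-experiments with the same switch-on time. Suppose that they agree up to a local time $\tau'\ge T$ and differ by $2\delta_0$ at a later time $\tau''$. Then *one of them causes a transmission in $(\tau',\tau'']$*. Otherwise the packets would be identical, and the same held value would be within $\delta<\delta_0$ of both signals.

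Let $L\ge1$ be large. The constants in $O(\cdot)$ do not depend on $L$.

*Nodes in $S_0$.* Consider the two signals that vanish up to local time $T$ and then move linearly to $\pm\delta_0$ in time $L^2$. By (6), node $i$ can measure either of them with noise $O(L^{-2})$. Hence there are a sign $\varsigma_i$ and $\tau_i\in(0,L^2]$ such that the corresponding signal causes a transmission at local time $T+\tau_i$. For $t\le0$, define

$$\phi_i(t):=\varsigma_i\max\{0,(t+\tau_i)/L^2\},\qquad f_j(t):=\sum_{i\in S_0}\phi_i(t)\,C_j\xi_i .$$

For $i\in S_0$ we have $f_i=\delta_0\phi_i$. So node $i$ transmits at time $0$ if it is switched on at $-T-\tau_i$ and measures $f_i$.

*Nodes in $S_1$.* Let $\psi(t):=\max\{0,1+t/L\}$ and $p_j:=\psi C_j\xi_j$. Switch node $j$ on at $-T-L$. By (6), it can measure either of the signals $f_j\pm p_j$ with noise $O(1/L)$. These agree up to time $-L$ and differ by $2\delta_0$ at time $0$. Hence, for some sign $\varsigma_j$, the node transmits at a time $-\tau_j\in(-L,0]$.

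Its rule depends on local time only. So it transmits at time $0$ if it is switched on at $-T-L+\tau_j$ and measures

$$f_j(t-\tau_j)+\varsigma_jp_j(t-\tau_j). \tag{7}$$

*The joint experiment.* Apply to (3) the input

$$\omega(t)=\sum_{i\in S_0}\phi_i(t)\omega_i+\sum_{j\in S_1}\varsigma_j(\psi\omega_j)(t-\tau_j).$$

By (6) and the choice of the $\xi_j$,

$$y_i(t)=f_i(t)+O(1/L)\quad(i\in S_0),\qquad y_j(t)=f_j(t)+\varsigma_jp_j(t-\tau_j)+O(1/L)\quad(j\in S_1).$$

Since $|\dot f_j|=O(L^{-2})$ and $\tau_j<L$, we also have $f_j(t)-f_j(t-\tau_j)=O(1/L)$. For large $L$, noises bounded by $\mu$ therefore make each node $i\in S_0$ measure exactly $f_i$, and each node $j\in S_1$ exactly (7).

Use the switch-on times above, and switch the remaining nodes on at $-T-1$. All nodes of $S$ then transmit at time $0$, which is more than $T$ after the last switch-on. ■

#### 5.3.2. Proof of Theorem 2

The idea is to stagger the levels so that $b^\star+1$ nodes cannot all be near a level while the plant is at equilibrium. If they transmit together, some filter must then be active. The permitted sets use this activity to violate a linear identity between the nodes' signals.

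**Step 1: levels.** Let $g:=(1-\chi/2)\delta$. Throughout the proof, $S$ ranges over the sets of $b^\star+1$ nodes. None of them is free, so there are real numbers $c_i^S$ with

$$\sum_{i\in S_{\rm red}}c_i^SG_i(0)=0,\qquad\sum_{i\in S_{\rm red}}|c_i^S|=1.$$

Choose $(\beta_1,\dots,\beta_N)$ outside countably many hyperplanes, so that $\sum_ic_i^S\ell_i\ne0$ for all $S$ and all levels $\ell_i$. Only finitely many levels satisfy $|\ell_i|\le R|C_i|+\delta$. For these, there is $\kappa>0$ such that

$$\Big|\sum_{i\in S_{\rm red}}c_i^S\ell_i\Big|\ge\kappa. \tag{8}$$

Set $q:=\min\{\chi\delta,\kappa\}/8$ and $h:=q/(2\mathcal E)$, and require $\mu\le q/4$. Then $g+2q\le\delta$, and (8) applies to all levels reached at transmissions.

By Proposition 1(ii), the inter-event times of a node are at least $(g-q-2\mu)/\mathcal E\ge(1-\chi)\delta/\mathcal E$. This proves (i). It also proves (ii) when $b^\star=N$, in which case there is no set $S$ and we take $\kappa=1$. We now assume $b^\star<N$.

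**Step 2: filters.** Extend $\omega$ by zero to negative times and put $y_i^\circ:=G_i\omega$. The input $\omega$ is bounded uniformly over motions, and $y_i-y_i^\circ=C_ie^{A_Ft}x(0)$ decays uniformly.

For each $S$ and each $i\in S_{\rm red}$, fix functions $K_j$ as in (b). Let $\lambda_0=0,\lambda_1,\dots,\lambda_{\bar n-1}$ be distinct points of the imaginary axis that include all poles of these functions on that axis. For an integer $r$ fixed below and $\varepsilon\in(0,1]$, define

$$W_n:=\Big(\frac{s-\lambda_n}{s-\lambda_n+\varepsilon}\Big)^r,\qquad P_n:=W_0\cdots W_{n-1}(1-W_n),\qquad W:=W_0\cdots W_{\bar n-1}.$$

Then $W+\sum_{n=0}^{\bar n-1}P_n=1$.

In this step, the constants in $O(\cdot)$ do not depend on $\varepsilon$ or on the motion. The factor $D_n:=(s-\lambda_n)/(s-\lambda_n+\varepsilon)$ satisfies $\|D_n\|\le2$, so $\|P_n\|$ and $\|W\|$ are $O(1)$. Moreover, for any fixed stable proper $H$,

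$$H(\lambda_n)=0\quad\Longrightarrow\quad\|P_nH\|=O(\varepsilon). \tag{9}$$

Indeed, $H/(s-\lambda_n)$ is stable and proper, and $(s-\lambda_n)(1-W_n)=\varepsilon(D_n+\dots+D_n^r)$.

To each triple $(S,i,n)$, with $i\in S_{\rm red}$ and $1\le n\le\bar n$, we associate a *relation*. It consists of filters $H_j$ and signals $a_j:=\operatorname{Re}(H_jy_j^\circ)$, $j\in S$. Node $i$ is its *leader*, and the other nodes of $S$ are its *followers*. There are two kinds.

*Approximate relations ($n<\bar n$).* By (a), we can write $G_i(\lambda_n)=\sum_{j\in S\setminus\{i\}}\varrho_jG_j(\lambda_n)$. Let

$$Q_n:=\lambda_n^{-N}\Big(\frac{1+\lambda_n}{1+s}\Big)^{N+1},\qquad H_i:=Q_nP_n,\qquad H_j:=-\varrho_jH_i .$$

For $0\le k\le N+1$, the function $s^kQ_n$ is stable and proper. Using (9), we obtain

$$a_j^{(k)}=O(1),\qquad\sum_{j\in S}a_j^{(k)}=O(\varepsilon). \tag{10}$$

*Exact relations ($n=\bar n$).* Let

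$$H_i:=s^{-N}(1+\varepsilon s)^{-r}W,\qquad H_j:=-K_jH_i .$$

We fix $r$ so large that all these filters are stable with relative degree at least $N+1$. This is possible because $W$ vanishes to order $r$ at every $\lambda_n$. By (b), $\sum_{j\in S}a_j=0$. The derivatives of the $a_j$ up to order $N+1$ are bounded, by a constant that may depend on $\varepsilon$.

Write $a_{i,n}$ for the leader's signal in the relation $(S,i,n)$. For $n<\bar n$, the function $s^NQ_n-1$ vanishes at $\lambda_n$, so (9) gives $a_{i,n}^{(N)}=\operatorname{Re}(P_ny_i^\circ)+O(\varepsilon)$. For $n=\bar n$, we use

$$\big(1-(1+\varepsilon s)^{-r}\big)G_i=\varepsilon\sum_{k=1}^r(1+\varepsilon s)^{-k}\,sG_i .$$

Since $sG_i$ is proper, this gives $a_{i,\bar n}^{(N)}=\operatorname{Re}(Wy_i^\circ)+O(\varepsilon)$. Summing over $n$,

$$y_i^\circ=P_0y_i^\circ+\sum_{n=1}^{\bar n}a_{i,n}^{(N)}+O(\varepsilon).$$

Finally, $\sum_ic_i^SP_0y_i^\circ=O(\varepsilon)$ by (9) and the choice of $c^S$. Hence, at every time,

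$$\Big|\sum_{i\in S_{\rm red}}c_i^Sy_i^\circ\Big|\le\bar n\max_{i,n}\big|a_{i,n}^{(N)}\big|+O(\varepsilon). \tag{11}$$

**Step 3: permitted sets.** Let $\theta:=\kappa/(8\bar n)$ and $\sigma:=1/(10N)$. List all relations, with the approximate ones first. Apply Lemma 2 to each in turn, taking for $M$ a bound on the derivatives of its signals up to order $N+1$. The first application uses the length $h$, and each later one uses the length $h'$ returned by the previous one. Every relation thus receives its own spacings $\rho_0,\dots,\rho_{N-1}$.

The order of the choices matters. By (10), the spacings of the approximate relations can be chosen independently of $\varepsilon$. Once they are known, we fix $\varepsilon$ so that the remainder in (11) is at most $\kappa/4$ and

$$\Big|\sum_{j\in S}a_j^{(k)}\Big|\le\sigma\rho_k,\qquad0\le k<N, \tag{12}$$

for every approximate relation. Only then do we treat the exact relations, for which (12) is automatic.

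Node $j$ runs all its filters $H_j$ on $\tilde y_j$. The resulting values $\hat a_j^{(k)}$, $k\le N$, are linear functions of $\eta_j$. The closed set $\mathcal P_j$ imposes the following, for every relation involving $j$.

- If $j$ is a follower, then $\langle\hat a_j^{(k)}/\rho_k\rangle\le2\sigma$ for all $k\in\{0,\dots,N-1\}$, with at most one exception.
- If $j$ is the leader, then either $|\hat a_j^{(N)}|\le2\theta$, or $\langle\hat a_j^{(k)}/\rho_k-\frac12\rangle\le2\sigma$ for all $k\in\{0,\dots,N-1\}$.

Let $\varepsilon'$ be half the minimum of $\theta$, $q$ and all the numbers $\sigma\rho_k$. The filters are stable, and their states when driven by $y_j^\circ$ are uniformly bounded. Hence there are $\mu\in(0,q/4]$ and $T_0$ such that, in every $\mu$-experiment and for $t\ge s_j+T_0$,

$$|\tilde y_j-y_j^\circ|\le\varepsilon',\qquad|\hat a_j^{(k)}-a_j^{(k)}|\le\varepsilon'\quad(0\le k\le N). \tag{13}$$

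Set $T:=T_0+h$. Choose $\Delta<(1-\chi)\delta/\mathcal E$ so small that all $y_j^\circ$ and all $a_j^{(k)}$, $k\le N$, vary by at most $\varepsilon'$ in time $\Delta$.

**Step 4: all late transmissions are permitted.** Take an interval of length $h$ after $s_j+T_0$, and shrink it once for each relation, in the order of the list. If $j$ is a follower, use Lemma 2(i). If $j$ is the leader and $|a_j^{(N)}|\ge\theta$ somewhere on the current interval, use Lemma 2(ii). In the other cases, take any subinterval of the required length. By (13), every time in the final interval is permitted.

The interval in Proposition 1(iii) has length at least $(q-2\mu)/\mathcal E\ge h$ and contains no permitted time. Hence every transmission of node $j$ from time $s_j+T$ on is permitted.

**Step 5: no large burst.** Suppose that an interval of length $\Delta$ contained in $[\max_js_j+T,\infty)$ contains $b^\star+1$ transmissions. By (i), they come from distinct nodes, which form one of the sets $S$. Let $\ell_i$ be the new levels and fix a time $t$ in the interval.

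We have $|y_i^\circ(t)-\ell_i|\le q+2\varepsilon'\le\kappa/4$. By (8) and (11), some relation $(S,i,n)$ satisfies

$$|a_{i,n}^{(N)}(t)|\ge\frac{\kappa}{2\bar n}=4\theta .$$

At its own transmission time, the leader therefore has $|\hat a_i^{(N)}|\ge3\theta$. So it meets the half-integer condition for every $k$.

There are at most $N-1$ followers, and each misses at most one of the $N$ integer conditions. Some index $k$ is thus missed by none. For this $k$, at time $t$,

$$\big\langle a_i^{(k)}/\rho_k-\tfrac12\big\rangle\le3\sigma,\qquad\big\langle a_j^{(k)}/\rho_k\big\rangle\le3\sigma\quad(j\in S\setminus\{i\}).$$

Hence $\sum_{j\in S}a_j^{(k)}/\rho_k$ is within $3N\sigma=0.3$ of $\mathbb Z+\frac12$. By (12), its absolute value is at most $0.1$. This contradiction proves (ii). ■

## 6. Case study: position and velocity sensors

In the robotic arm of [1, Section 8], the two outputs satisfy $\dot y_1=y_2$. This corresponds to $G_1=1/(s+1)^2$ and $G_2=s/(s+1)^2$. Node 2 is redundant and $G_2(0)=0$, so $b^\star=1$.

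We now quantify this case. In this section, a motion is any pair of signals with

$$\dot y_1=y_2,\qquad|y_1|\le1,\quad|y_2|\le1,\quad|\dot y_2|\le1. \tag{14}$$

After scaling, this covers any family of solutions of the arm with uniformly bounded state and inputs.

**Theorem 3.** Consider the motions (14) and let $0<\delta\le1/100$.

(i) For $\mu\le10^{-8}\delta^2$, there are rules (5) with $g+2q=\delta$ that satisfy (B) with $b=1$, $\Delta=\delta/30000$ and some $T$. Node 1 uses three scalar filters and node 2 uses two.

(ii) For $\mu\ge50\delta^2$ and any $(\delta,\mu,T)$-accurate scheme with zero-order holds, there is a $\mu$-experiment in which both nodes transmit at the same instant, later than $\max_is_i+T$.

(iii) No $(\delta,\mu,T)$-accurate scheme with zero-order holds satisfies (B) with $b=1$ and $\Delta\ge5\delta$, even for $\mu=0$. □

**Proof.** *(i) Common signals.* Let $d:=\delta/3000$, $g:=2000d$ and $q:=500d$, and use the levels $g(\mathbb Z+\frac12)$. Note that $\mu\le d^2/8$. Define

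$$\dot a=y_2-a=:p,\qquad\dot\zeta=y_2-d\zeta,\qquad a(0)=y_2(0),\quad\zeta(0)=0.$$

Since $\dot p=\dot y_2-p$ and $p(0)=0$, we have $|p|\le1$ and $|\dot p|\le2$. The signal $y_1-\zeta$ is a first-order low-pass version of $y_1$ with unit gain, started at $y_1(0)$. Hence $|\zeta|\le2$. The nodes compute

$$\hat a_1=\tfrac{s}{s+1}\tilde y_1,\qquad\hat\zeta_1=\tfrac{s}{s+d}\tilde y_1,\qquad\hat p_1=\tfrac{s}{ds+1}\hat a_1,$$

$$\hat a_2=\tfrac1{s+1}\tilde y_2,\qquad\hat\zeta_2=\tfrac1{s+d}\tilde y_2,\qquad\hat p_2=\tilde y_2-\hat a_2 .$$

Up to uniformly decaying terms, the errors of these six estimates are at most $2\mu$, $2\mu$, $2d+4\mu/d$, $\mu$, $\mu/d$ and $2\mu$, respectively. So, from some time $T_0$ after switch-on,

$$|\hat a_j-a|\le d^2,\qquad|\hat\zeta_j-\zeta|\le d,\qquad|\hat p_j-p|\le3d .$$

*Permitted sets.* For $r>0$, let $\Gamma(r):=2^{\lceil\log_2r\rceil}\mathbb Z$. This grid has spacing in $[r,2r)$, and $\Gamma(r')\subseteq\Gamma(r)$ for $r'\ge r$. With $o_1=\frac14$ and $o_2=0$, let $(\mathrm A_j)$ be the condition

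$$\hat a_j-o_jd|\hat p_j|\in\Gamma(d|\hat p_j|).$$

The permitted sets are the following closed sets.

- Node 2 is permitted if $\hat\zeta_2\in40d\mathbb Z$. It is also permitted if $|\hat p_2|\ge100d$ and $(\mathrm A_2)$ holds.
- Node 1 is permitted if $|\hat a_1+\hat p_1|\le10d$. It is also permitted if $\operatorname{dist}(\hat\zeta_1,40d\mathbb Z)\ge5d$ and, in addition, $|\hat p_1|\le70d$ or $(\mathrm A_1)$ holds.

We use the following fact.

> (F) If an interval of length $6d$ contains a time at which $|p|=P\ge60d$, then it contains a time at which $(\mathrm A_j)$ holds and $|\hat p_j|\ge3P/4$.

Indeed, on this interval $|p|\ge4P/5$ and $|\hat p_j|\in[3P/4,5P/4]$. Hence $\hat a_j-o_jd|\hat p_j|$ changes by at least $4.8Pd-2d^2-Pd/8>2.5Pd$. It therefore meets $\Gamma(5Pd/4)\subseteq\Gamma(d|\hat p_j|)$.

*Late transmissions are permitted.* Let $T:=T_0+100$, and suppose that a transmission at $t\ge s_j+T$ is not permitted. With $t'$ as in Proposition 1(iii), the interval $I:=[\max\{t',t-100\},t]$ contains no permitted time.

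Let $j=2$. On $I$, the signal $\tilde y_2$ is within $q$ of a level, so $|y_2|\ge499d$ and $|\dot\zeta|\ge497d$. If $|I|\ge1$, then $\hat\zeta_2$ meets $40d\mathbb Z$, a contradiction. Otherwise $I=[t',t]$, and $y_2=a+p$ changes by at least $498d$ on $I$. This gives $|I|\ge498d$ and $3\max_I|p|\ge498d$. Then (F) provides a permitted time, again a contradiction.

Let $j=1$. On $I$ we have $|\hat a_1+\hat p_1|>10d$, so $|y_2|\ge6d$. As $y_1$ varies by at most $501d$ on $I$, we get $|I|<100$, and so $I=[t',t]$. Since $|d\zeta|\le|y_2|/3$, the signal $\zeta$ is monotone on $I$, changes by at least $\frac23\cdot498d$, and has speed at most $4/3$. It therefore crosses a whole segment $40dk+[10d,30d]$, $k\in\mathbb Z$, which takes a time of at least $15d$. During this crossing, $\operatorname{dist}(\hat\zeta_1,40d\mathbb Z)\ge5d$. Either $|\hat p_1|\le70d$ at some time of the crossing, or (F) applies. Both cases give a permitted time.

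*Separation.* Suppose that nodes 1 and 2 transmit at permitted times $t_1$ and $t_2$, with $|t_1-t_2|\le\Delta=d/10$. Since $|y_2(t_2)|\ge499d$, node 1 must be using its second clause. As $|\hat\zeta_1(t_1)-\hat\zeta_2(t_2)|\le2d+2\Delta<5d$, so must node 2.

Put $P_j:=|\hat p_j(t_j)|$. Then $P_2\ge100d$ and $|P_1-P_2|<7d$, so both $(\mathrm A_1)$ and $(\mathrm A_2)$ hold. The two grids involved are contained in $\Gamma(dP_1/2)$, and hence

$$|\hat a_1(t_1)-\hat a_2(t_2)|\ge dP_1/4 .$$

However, this difference is at most $2d^2+\Delta(P_1+4d)<dP_1/4$, a contradiction. Transmissions of the same node are more than $\Delta$ apart by Proposition 1(ii). This proves (i).

*(ii)* Take $y_1=\sin(5\delta t)$ without noise, and switch both nodes on at time $0$. Each time $y_2$ falls from $5\delta$ to $2.5\delta$ after $T$, node 2 must transmit. Let $t_2>T$ be such a transmission time. On $[t_2,t_2+2]$ we have $y_2\ge2.5\delta-50\delta^2\ge2\delta$. So $y_1$ grows by at least $4\delta$, and node 1 transmits at some time $t_2+\tau$ with $\tau\in(0,2]$.

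Now switch node 2 on at time $\tau$ instead, with the noise $m_2(t)=y_2(t-\tau)-y_2(t)$. Then $|m_2|\le50\delta^2$, and both nodes transmit at $t_2+\tau$.

*(iii)* Take $y_1=\sin t$. While $y_1$ rises from $-1$ to $1$ after the transient, node 1 transmits at least $\lfloor2/(3\delta)\rfloor$ times. Two of these transmissions are at most $3\pi\delta/(2-6\delta)<5\delta$ apart. ■

The orders $\delta$ and $\delta^2$ are thus optimal, and they are attained together. The constants in (i) were chosen for ease of verification and are far too small for direct implementation.

## 7. Conclusions

For bounded motions of a stabilizable linear plant with scalar outputs, we have determined the least burst size that unsynchronized nodes can guarantee at fine accuracy, after a transient and under small noise. It can be $1$ even when $N$ is large, and it can be $N$ even when there is a single input. For position and velocity sensors, we have also found the optimal orders of the dwell time and of the noise tolerance.

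Unlike the scalar filter of [1], our general construction uses the model $(A,B,C)$ and may have high order. We have not determined the best window $\Delta$ for general plants. Vector-valued nodes, nonlinear output maps, and observers redesigned to discard some outputs also remain to be studied.

## Appendix A. Technical lemmas

The first lemma provides a solution that one node sees and the others do not.

**Lemma 1.** If $i\in S$ is not redundant in $S$, then (3) has a real bounded solution $(\xi,\omega)$ on $(-\infty,0]$ with $C_i\xi(0)=1$ and $C_j\xi\equiv0$ for all $j\in J:=S\setminus\{i\}$. □

**Proof.** It suffices to find a complex solution with $C_i\xi(0)\ne0$, normalize it, and take real parts.

Suppose that (a) fails at $\lambda$. Choose $\omega_0$ with $G_j(\lambda)\omega_0=0$ for $j\in J$ and $G_i(\lambda)\omega_0\ne0$. Then take $\omega=\omega_0e^{\lambda t}$ and $\xi=(\lambda I-A_F)^{-1}B\omega$.

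Suppose that (b) fails. Let $\pi(s):=\det(sI-A_F)$, and let $M_J$ be the polynomial matrix with rows $\pi G_j$, $j\in J$. By the Smith form [16], there are unimodular polynomial matrices $U$ and $U'$ such that $UM_JU'$ is diagonal, possibly rectangular. Let $d_k$ be the diagonal entry of its $k$-th column, with $d_k=0$ for a zero column. If $J=\emptyset$, take $U'=I$ and all $d_k=0$. Write $\pi G_iU'=(n_1,\dots,n_{n_w})$.

Assume that, for each $k$ with $n_k\ne0$, we had $d_k\ne0$ and $n_k/d_k$ had no pole in $\mathbb C_+$. The row of these quotients, padded with zeros and multiplied on the right by $U$, would then give (b). Hence there are $k$ with $n_k\neq0$ and $\lambda\in\mathbb C_+$ at which $n_k$ vanishes to a smaller order $l\ge0$ than $d_k$.

Let $\partial:=d/dt$ and $f(t):=t^le^{\lambda t}$. Then $d_k(\partial)f=0$ and $n_k(\partial)f=n_k^{(l)}(\lambda)e^{\lambda t}\ne0$. With $U'_k$ the $k$-th column of $U'$, set

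$$\omega:=\pi(\partial)U'_k(\partial)f,\qquad\xi:=\operatorname{adj}(\partial I-A_F)\,B\,U'_k(\partial)f .$$

This pair solves (3) and is bounded for $t\le0$. We have $C_i\xi=n_k(\partial)f$. For $j\in J$ we have $C_j\xi=0$, because every entry of $M_JU'_k$ is a multiple of $d_k$. ■

The second lemma shows that, on any interval, all but one of the derivatives of a signal come close to given grids simultaneously.

**Lemma 2.** Let $h,M,\theta>0$ and $\sigma\in(0,\frac12]$. There are $\rho_0,\dots,\rho_{N-1}>0$ and $h'\in(0,h]$ with the following properties. Let $I$ be an interval of length $h$, and let $a\in C^N(I)$ be such that $a,\dot a,\dots,a^{(N)}$ are $M$-Lipschitz.

(i) There is a subinterval of length $h'$ on which $\langle a^{(k)}/\rho_k\rangle\le\sigma$ for all $k\in\{0,\dots,N-1\}$, with at most one exceptional index.

(ii) If $|a^{(N)}|\ge\theta$ somewhere in $I$, there is a subinterval of length $h'$ on which $\langle a^{(k)}/\rho_k-\frac12\rangle\le\sigma$ for all $k\in\{0,\dots,N-1\}$. □

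**Proof.** Set $\theta_N:=\theta/2$ and $h_N:=\min\{h,\theta_N/M\}$. For $k=N-1,\dots,0$, set

$$\rho_k:=\frac{\theta_{k+1}h_{k+1}}6,\qquad\theta_k:=\frac{\sigma\rho_k}2,\qquad h_k:=\min\Big\{\frac{h_{k+1}}2,\frac{\theta_k}M\Big\},$$

and let $h':=h_0$. Call a subinterval of $I$ *$k$-active* if it has length $h_k$ and $|a^{(k)}|\ge\theta_k$ on it. If $|a^{(k)}(t)|\ge2\theta_k$, then every subinterval of length $h_k$ containing $t$ is $k$-active.

Let $o\in\{0,\frac12\}$ and let $I'$ be $(k+1)$-active. On the first half of $I'$, the function $a^{(k)}/\rho_k$ is monotone and changes by at least $3$. It therefore takes a nonzero value in $\mathbb Z+o$ at some time $t$, where $|a^{(k)}(t)|\ge\rho_k/2\ge2\theta_k$. The interval $[t,t+h_k]\subseteq I'$ is then $k$-active, and $\langle a^{(k)}/\rho_k-o\rangle\le\sigma/2$ on it.

By iteration, every $k$-active interval contains an interval of length $h'$ on which $\langle a^{(k')}/\rho_{k'}-o\rangle\le\sigma$ for all $k'<k$.

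For (ii), start from an $N$-active interval and take $o=\frac12$.

For (i), let $k\le N-1$ be the largest index such that $|a^{(k)}|\ge\sigma\rho_k$ somewhere in $I$. If there is none, any subinterval of length $h'$ will do. Otherwise, the indices above $k$ satisfy the claim on all of $I$. For those below $k$, start from a $k$-active interval and take $o=0$. Only the index $k$ can be exceptional. ■
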